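# Online Low-Rank Reinforcement Learning via Two-to-Infinity Subspace Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic Markov decision processes with $S$ states, $A$ actions and horizon $H$, whose rewards and transitions factor through $d$ unknown features of either the action or the state. With a generative model, and under incoherence and conditioning assumptions, both kinds can be learned from a number of samples proportional to $S+A$. We determine whether this remains true online, where states must be reached by acting. For latent actions it does. We give a polynomial-time algorithm that returns an $\varepsilon$-optimal policy after $\widetilde O(\mu^2d^3H^6(\mu S+dA)/\varepsilon^2)$ episodes, where $\mu$ is the incoherence of the action features. This is optimal in $S$, $A$ and $\varepsilon$ up to logarithms, and it needs no reachability or conditioning assumption. The algorithm recovers the relevant part of the action subspace in the two-to-infinity norm, which turns each Bellman backup into a misspecified linear model. For latent states the answer is negative. Even with $d=3$ and bounded incoherence and condition number, an online learner may need $2^{\Omega(\sqrt H)}(S+A)$ episodes.

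## 1. Introduction

Learning an $\varepsilon$-optimal policy in a tabular Markov Decision Process (MDP) takes $\widetilde\Theta(SAH^3/\varepsilon^2)$ episodes (see Zhang et al., 2024). When states and actions are both numerous, the product $SA$ is prohibitive. One way to avoid it without known features is to assume that value functions, viewed as state-by-action matrices, have low rank. Matrix estimation then replaces $SA$ by $S+A$ (Shah et al., 2020; Sam et al., 2023; Stojanovic et al., 2024). These results use a generative model, which can query any state at will. Whether they survive without one has, to our knowledge, remained open.

We answer this question for the two models of Sam et al. (2023), in which the transition tensor has Tucker rank $(S,S,d)$ (*latent actions*) or $(S,d,A)$ (*latent states*). Our upper bound parallels a principle that Jedra et al. (2024) introduced for low-rank bandits: a subspace estimate that is accurate in the two-to-infinity norm yields a linear model with uniformly small misspecification. We make three contributions.

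*(a) Subspace recovery from trajectories.* Online, the reachable rows of a value matrix may be ill-conditioned, and each may be seen too rarely to be estimated in full. We therefore measure signed averages of rows. This gives a two-to-infinity guarantee with no dependence on singular values, together with a computable bound on the misspecification.

*(b) Latent actions.* Our algorithm RS-RL returns an $\varepsilon$-optimal policy after $\widetilde O((S+A)\,\mathrm{poly}(\mu,d,H)/\varepsilon^2)$ episodes. The bound has no lower-order term in $SA$ or $S^2$.

*(c) Latent states.* No online algorithm has such a guarantee for latent states, even under the assumptions used with a generative model.

**Notation.** We write $\|M\|_{2\to\infty}$ for the largest Euclidean norm of a row of $M$. For $x\in\mathbb R^k$, we set $\|x\|_k=\|x\|_2/\sqrt k$ and $\operatorname{avg}(x)=\frac1k\sum_ix_i$. We use $\operatorname{sign}(0)=0$. The symbol $\lesssim$ hides universal constants, and $\widetilde O$ hides logarithmic factors.

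## 2. Related Work

**MDPs with low-rank value matrices.** Shah et al. (2020) estimate $Q$-functions from a few anchor states and actions. Sam et al. (2023) obtain $\widetilde O((S+A)\,\mathrm{poly}(d,H)/\varepsilon^2)$ samples in both Tucker models, for bounded incoherence and condition number. Stojanovic et al. (2024) choose anchors through estimated leverage scores. All three require a generative model. Xi et al. (2023) work with offline data. Sam et al. (2024) learn online in a target MDP, but obtain its features from generative models of related source MDPs. For $H=1$, where nothing has to be reached, Jedra et al. (2024) obtain $\widetilde O((S+A)/\varepsilon^2)$ for incoherent, well-conditioned rewards.

**Representation learning.** An MDP with latent actions is a low-rank MDP, in the sense of Agarwal et al. (2020), with unknown features of dimension $Sd$. General guarantees for that class (Agarwal et al., 2020; Uehara et al., 2022; Mhammedi et al., 2023) are at least linear in both this dimension and $A$. The best online bound we know for our setting is thus the tabular one. Ours is smaller once $\min(S,A)\gg\mu^3d^4H^3$.

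**Techniques.** The spectral estimator of Jedra et al. (2024) needs all entries to be sampled and the smallest nonzero singular value to be large, so we use a different one. Reading a vector in full when it leaves the current span is an idea from adaptive matrix completion (Krishnamurthy and Singh, 2013; Balcan and Zhang, 2016). We count such events by the determinant argument of linear bandits (Abbasi-Yadkori et al., 2011). Our exploration phase combines delayed Q-learning (Strehl et al., 2006) with the uncertainty functions of reward-free exploration (Jin et al., 2020; Kaufmann et al., 2021).

## 3. Model and Learning Objective

At step $h\in[H]$, playing $a\in[A]$ in state $s\in[S]$ yields a reward in $[0,1]$ with mean $r_h(s,a)$ and a next state drawn from $P_h(\cdot|s,a)$. We write $(P_hV)(s,a)=\sum_{s'}P_h(s'|s,a)V(s')$. The value functions of a policy $\pi$ and of an optimal policy are $V^\pi_h$ and $V^\star_h$.

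An *online* learner only runs episodes, each starting from a state $s_1$ with a fixed, unknown law. It must return an $\varepsilon$-optimal policy $\hat\pi$, that is, one with $\mathbb E[V_1^\star(s_1)-V_1^{\hat\pi}(s_1)]\le\varepsilon$.

**Definition 3.1 (Latent actions, latent states).** The MDP has *latent actions* if, for each $h$, some subspace $\mathcal W_h\subset\mathbb R^A$ of dimension at most $d$ contains all the vectors $r_h(s,\cdot)$ and $P_h(s'|s,\cdot)$. They are *$\mu$-incoherent*, for $\mu\ge1$, if an orthonormal basis $W_h$ of $\mathcal W_h$ satisfies $\|W_h\|_{2\to\infty}^2\le\mu d/A$. The MDP has *latent states* if, for each $h$, some subspace of $\mathbb R^S$ of dimension at most $d$ contains all the vectors $r_h(\cdot,a)$ and $P_h(s'|\cdot,a)$.

The learner knows upper bounds on $\mu$ and $d$, but not the subspaces. The next condition is of the kind assumed by Sam et al. (2023). It appears only in our lower bound.

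**Definition 3.2 (Regularity).** A family of MDPs is *regular* if there are universal constants $c,C>0$ with the following property. Whenever $\|V-V^\star_{h+1}\|_\infty\le c$, the matrix $r_h+P_hV$ has rank $d$, condition number at most $C$, and $C$-incoherent left and right singular subspaces.

In Sections 4 to 6, the MDP has $\mu$-incoherent latent actions. Given $\varepsilon,\delta\in(0,1]$, we set
$$L=C_0\log\frac{2SAH\mu d}{\varepsilon\delta},\qquad \nu=\sqrt{2\mu d},\qquad k=\lceil\mu dL\rceil,\qquad m=\lceil dL\rceil,$$
$$R=Hm,\qquad \eta=\frac{c_0\varepsilon}{H},\qquad \lambda=\frac{\eta}{H\nu\sqrt k}.$$
Here $c_0$ is a small universal constant, and $C_0$ is large enough given $c_0$. Constants hidden in $\lesssim$ depend on neither.

## 4. Subspace Recovery

### 4.1 Estimation from Trajectories

We draw *anchors* $a_1,\dots,a_k$ independently and uniformly from $[A]$. For $f\in\mathbb R^A$, let $f_B=(f(a_1),\dots,f(a_k))$. For a matrix, the subscript $B$ selects the anchor rows.

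**Lemma 4.1 (Anchors).** With probability at least $1-\delta/4$, for all $h$ and $f\in\mathcal W_h$,
$$\|f\|_\infty\le\nu\|f_B\|_k,\qquad\text{and, if }f\ge0,\qquad \|f_B\|_k\le\nu\operatorname{avg}(f_B).$$

A vector of $\mathcal W_h$ is thus determined by its anchor values, through an unknown linear map. To learn this map, we keep a *frame* $\widehat F_h$, a matrix with $A$ rows and initially no columns. For $x\in\mathbb R^k$, define
$$\Gamma_h=I_k+\frac{(\widehat F_h)_B(\widehat F_h)_B^\top}{k\lambda^2},\qquad w_h(x)=\|\Gamma_h^{-1/2}x\|_k .$$
The *width* $w_h$ is a norm, and $w_h(x)\le\|x\|_k$. It is small in the directions that the frame has captured.

Frames grow through Algorithm 1. Its inputs are a policy $\pi$, vectors $x_h(s)\in\mathbb R^k$, and targets $y_h\in[0,1]$. A target has the form $V_{h+1}(s')$ or $r/H+V_{h+1}(s')$, where $r$ and $s'$ are the reward and next state at step $h$. The *row*
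$$q_h(s)=\big(\mathbb E[y_h\mid s_h=s,\ a_h=a]\big)_{a\in[A]}$$
then lies in $\mathcal W_h$, and $x_h(s)$ serves as a guess for $q_h(s)_B$.

Let $\mathcal G\subset\{\pm1\}^k$ be a 4-wise independent family of size $O(k^2)$ (Alon et al., 1986).

**Algorithm 1: Recover$(\pi,x,y)$.** For each $h\in[H]$:

1. For $g\in\mathcal G$, let $z_g(s)=\operatorname{sign}\langle g,\Gamma_h^{-1/2}x_h(s)\rangle$.
2. For each action $a$, run $\lceil mL/\lambda^2\rceil$ episodes that follow $\pi$ up to step $h$ and play $a$ there. Let $\hat f_g(a)$ be the average of $z_g(s_h)y_h$ over these episodes.
3. If $w_h((\hat f_g)_B)\ge\lambda$ for some $g$, append one such $\hat f_g$ to $\widehat F_h$.

A call is *quiet* if it appends nothing at any step.

### 4.2 Two-to-Infinity Guarantees

**Theorem 4.2 (Subspace recovery).** Consider at most $17RL$ calls to Recover, with adaptively chosen inputs. With probability at least $1-\delta/4$, the following hold.

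(i) Each frame always has fewer than $m$ columns, and there is a matrix $F_h$ with columns in $\mathcal W_h$ such that $\|\widehat F_h-F_h\|_{2\to\infty}\le\lambda$. In particular, fewer than $R$ calls are not quiet.

(ii) If a call is quiet, then for every $h$,
$$\mathbb E_\pi\big[w_h(x_h(s_h))\big]\le2\,\mathbb E_\pi\Big[\|x_h(s_h)-q_h(s_h)_B\|_k\,\mathbf 1\{x_h(s_h)\ne0\}\Big]+4\sqrt k\,\lambda .$$

The proofs are in Appendix A. The frame need not span $\mathcal W_h$. By (ii), a quiet call certifies that the missing directions matter little along the current policy. This is why no singular value enters our bounds.

## 5. Reduction to a Misspecified Linear Model

We use the rows of $\widehat F_h$ as action features. Given anchor values $x$, let
$$c_h(x)=\arg\min_c\ \|x-(\widehat F_h)_Bc\|_k^2+\lambda^2\|c\|_2^2,\qquad \hat q_h(x)=\widehat F_h\,c_h(x)\in\mathbb R^A .$$
An empty frame gives $\hat q_h=0$. By the ridge regression identity, the minimum equals $w_h(x)^2$.

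**Corollary 5.1 (Misspecification).** On the events of Lemma 4.1 and Theorem 4.2, for all $q\in\mathcal W_h$ and $x\in\mathbb R^k$,
$$\|q-\hat q_h(x)\|_\infty\le\nu\|x-q_B\|_k+3\nu\,w_h(x).$$

*Proof.* Write $c=c_h(x)$. Then
$$\begin{aligned}\|q-\widehat F_hc\|_\infty&\overset{(a)}\le\|q-F_hc\|_\infty+\lambda\|c\|_2\overset{(b)}\le\nu\|(q-F_hc)_B\|_k+\lambda\|c\|_2\\&\overset{(c)}\le\nu\|q_B-x\|_k+\nu\|x-(\widehat F_h)_Bc\|_k+2\nu\lambda\|c\|_2 .\end{aligned}$$
Steps (a) and (c) use the two-to-infinity bound, and (b) applies Lemma 4.1 to $q-F_hc\in\mathcal W_h$. Both $\|x-(\widehat F_h)_Bc\|_k$ and $\lambda\|c\|_2$ are at most $w_h(x)$. ∎

An error bound averaged over actions would not suffice. The row $\frac12\mathbf 1+2\varepsilon e_{a^\star}$ spans an incoherent line and is within root mean square distance $2\varepsilon/\sqrt A$ of a constant row. Yet $a^\star$ is its only $\varepsilon$-optimal action.

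## 6. Best Policy Identification with Latent Actions

RS-RL (Recover Subspace for Reinforcement Learning) has two phases. The first collects a *reserve* of anchor samples at the states that matter. The second plans with this reserve. The map $\hat q_h$ is not monotone, so optimism requires concentration for data-dependent value functions. A union bound over such functions would cost a factor $S$. We avoid it by never reading the reserve in the first phase.

### 6.1 Exploration

The reserve of $(h,s)$ has $R$ folds, and its samples are assigned cyclically to the $Rk$ (fold, anchor) pairs. When it holds $n_h(s)$ samples, let
$$\zeta_h(s)=\sqrt{L\big/\lfloor n_h(s)/(Rk)\rfloor}\in(0,\infty],\qquad\beta_h(s)=\min\{1,\,26\nu\zeta_h(s)\}.$$
Phase 1 treats the decreasing bonus $\beta$ as a reward. Set
$$\gamma=\frac1{28H},\qquad N=\Big\lceil\frac{k\nu^2L}{\gamma^2\eta}\Big\rceil,\qquad T=\Big\lceil\frac{S\nu^4kH^4L^2}{\eta^2}\Big\rceil .$$
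Each pair $(h,s)$ also fills successive batches of $N$ records. It is *new* until its first batch is complete.

**Algorithm 2: RS-RL, Phase 1.** Set $V_h\equiv1$ and $x_h\equiv0$ for $h\le H$, and $V_{H+1}\equiv0$. In each round $t=1,\dots,T$:

1. For every $(h,s)$, let $\pi_h(s)$ be an action maximizing $\hat q_h(x_h(s))$. If $(h,s)$ is not new, set $V_h(s)\leftarrow\min\{V_h(s),\ \beta_h(s)+\max(\Phi_h(s),0)\}$, where
$$\Phi_h(s)=\frac{\max_a\hat q_h(x_h(s))(a)+3\nu w_h(x_h(s))+\gamma\eta}{1-\gamma}.$$
2. With probability $8RL/T$, call Recover$(\pi,x,y)$ with $y_h=V_{h+1}(s')$. Skip this step once $16RL$ calls have been made.
3. Draw $h$ uniformly from $[H]$ and follow $\pi$ up to step $h$, reaching a state $s$. Toss a fair coin.
   - *Heads.* Play $a_i$ for a uniform $i\in[k]$, and record $(i,V_{h+1}(s'))$ in the open batch of $(h,s)$. If the batch is now complete, reset each coordinate $x_h(s)_j$ to $k/N$ times the sum of its values with index $j$, and open a new batch.
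   - *Tails.* Play the next anchor in the cycle, and put the outcome $(r,s')$, unread, in the reserve of $(h,s)$.

With the final bonuses, define $U_{H+1}\equiv0$ and
$$U_h(s)=\min\{1,\ \beta_h(s)+\max_a(P_hU_{h+1})(s,a)\}.$$
This measures the largest uncertainty that any policy can still meet.

**Proposition 6.1 (Exploration).** With probability at least $1-3\delta/4$, the events of Lemma 4.1 and Theorem 4.2 hold and $\mathbb E[U_1(s_1)]\lesssim\eta$.

*Proof sketch.* The values $V_h$ stay above $U_h$. They only need relative accuracy $1/H$, so batches of size proportional to $1/\eta$ suffice, instead of $1/\eta^2$. A stored vector $x_h(s)$ becomes stale when $V_{h+1}$ decreases. By Lemma 4.1, a decrease at any action forces a decrease of the anchor average, which can fall by at most one in total. Most rounds therefore have little staleness and small bonuses. One of them contains a quiet call, and then $V_1$ is small. The full proof is in Appendix B.1.

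### 6.2 Planning

**Algorithm 3: RS-RL, Phase 2.** For each pass $j=1,\dots,R$:

1. Set $\widehat V_{H+1}\equiv0$. For $h=H,\dots,1$, let $y_h=r/H+\widehat V_{h+1}(s')$, and treat each state $s$ as follows.
   - If $\beta_h(s)=1$, set $x_h(s)=0$ and $\widehat V_h(s)=\frac{H-h+1}H$, and choose $\hat\pi_h(s)$ arbitrarily.
   - Otherwise, let $x_h(s)_i$ be the average of $y_h$ over the samples of fold $j$ and anchor $i$. Let $\hat\pi_h(s)$ maximize $\hat q_h(x_h(s))$. Let $\widehat V_h(s)$ be $\max_a\hat q_h(x_h(s))(a)+3\nu w_h(x_h(s))+\nu\zeta_h(s)$, clipped to $[0,\frac{H-h+1}H]$.
2. Set $x'_h(s)=x_h(s)\,\mathbf 1\{w_h(x_h(s))>4\zeta_h(s)\}$ and call Recover$(\hat\pi,x',y)$. If the call is quiet or $j=R$, return $\hat\pi$.

**Theorem 6.2.** In any MDP with $\mu$-incoherent latent actions, RS-RL returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. It runs in polynomial time and uses
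$$\widetilde O\left(\frac{\mu^2d^3H^6(\mu S+dA)}{\varepsilon^2}\right)\ \text{episodes.}$$

The proof is in Appendix B.2.

## 7. Sample Complexity Lower Bounds

The factor $(S+A)/\varepsilon^2$ in Theorem 6.2 is necessary for small $\varepsilon$ and $\delta$, already when $H=1$, $d\le2$ and $\mu=O(1)$. A single state with Bernoulli means $\frac12+2\varepsilon\mathbf 1\{a=a^\star\}$ requires $\Omega(A/\varepsilon^2)$ episodes (cf. Mannor and Tsitsiklis, 2004). Now take a uniform initial state and means $\frac12+8\varepsilon\sigma_s(-1)^a$, with unknown signs $\sigma_s$. An $\varepsilon$-optimal policy reveals most of the signs, which requires $\Omega(S/\varepsilon^2)$ episodes by Assouad's lemma.

For latent states, online learning is harder than learning with a generative model.

**Theorem 7.1.** Let $H$ be sufficiently large and $n\ge2^{4H^2}$. There is a regular family of MDPs with latent states, $d=3$ and $S=A=3n$, such that:

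(i) with a generative model, $O(nH\log n)$ samples yield an optimal policy with probability at least $0.9$;

(ii) every online algorithm using at most $2^{\lfloor\sqrt H\rfloor}n$ episodes fails, on some member and with probability more than $1/2$, to return a $\frac14$-optimal policy.

Taking $n=2^{4H^2}$ excludes every online bound of the form $(S+A)\,\mathrm{poly}(H,\log(SA))$ for this family.

*Proof sketch.* One of $n$ states is good, and a hidden action leads from good states to good states. Under every other action the episode dies with probability at least $1/2$ per step. Good and plain states have very different $Q^\star$-rows, which makes the family regular. They can only be told apart, however, through the labels of their successors, and rewards reveal labels only at step $H$. A generative model labels the states backward from that step. An online learner reaches the late steps too rarely to do so. The full proof is in Appendix C.

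## 8. Conclusion

The generative model can be removed from the $\widetilde O((S+A)/\varepsilon^2)$ guarantee for latent actions, together with the condition number and the incoherence of the states. It cannot be removed for latent states. We have not optimized the powers of $H$, $d$ and $\mu$, and we do not obtain $\sqrt T$ regret. The exact online complexity of regular MDPs with latent states also remains open.

## Appendix A. Proofs for Section 4

Each union bound in Appendices A and B covers polynomially many events in $S,A,H,\mu d,L$ and $1/\eta$, each of probability $e^{-\Omega(L)}$. Taking $C_0$ large gives the stated failure probabilities.

### A.1 Proof of Lemma 4.1

The matrices $A\,W_h^\top e_{a_i}e_{a_i}^\top W_h$ are independent and positive semidefinite, with mean $I$ and norm at most $\mu d$. By the matrix Chernoff bound (Tropp, 2012), their sum is at least $\frac k2I$, except with probability $d\,e^{-k/(8\mu d)}$. For $f=W_h\theta$, it follows that $\|f_B\|_k^2\ge\|\theta\|_2^2/(2A)$. Since $\|f\|_\infty^2\le\mu d\|\theta\|_2^2/A$, the first inequality holds. If $f\ge0$, then
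$$\|f_B\|_k^2\le\|f\|_\infty\operatorname{avg}(f_B)\le\nu\|f_B\|_k\operatorname{avg}(f_B),$$
which gives the second. ∎

### A.2 Proof of Theorem 4.2

**Step 1: Accuracy of the columns.** Condition on the history before a call. The mean of $\hat f_g$ is
$$f_g=\mathbb E_\pi[z_g(s_h)\,q_h(s_h)]\in\mathcal W_h .$$
By Hoeffding's inequality and a union bound, $\|\hat f_g-f_g\|_\infty\le\lambda/\sqrt m$ for all calls, $h$ and $g$, with probability at least $1-\delta/4$. Let $F_h$ collect the means of the appended columns. As long as the frame has at most $m$ columns, $\|\widehat F_h-F_h\|_{2\to\infty}\le\lambda$.

**Step 2: Number of columns.** Appending $\hat f$ multiplies $\det\Gamma_h$ by $1+w_h(\hat f_B)^2/\lambda^2\ge2$. Suppose that the frame reaches $m$ columns, and let $X=(\widehat F_h)_B/(\sqrt k\lambda)$. By Step 1, $X$ is within Frobenius distance $1$ of a matrix of rank at most $d$. Hence $\sum_{j>d}\sigma_j(X)^2\le1$. The entries of $\widehat F_h$ lie in $[-1,1]$, so $\sigma_1(X)^2\le m/\lambda^2$. Therefore
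$$2^m\le\det\Gamma_h=\prod_j\big(1+\sigma_j(X)^2\big)\le e\,(1+m/\lambda^2)^d .$$
For large $C_0$ we have $\log(1+m/\lambda^2)\le L/4$, which contradicts $m\ge dL$. This proves (i).

**Step 3: Quiet calls.** For $g$ uniform in $\mathcal G$ and $v\in\mathbb R^k$, we have $\mathbb E_g\langle g,v\rangle^2=\|v\|_2^2$ and $\mathbb E_g\langle g,v\rangle^4\le3\|v\|_2^4$. Hölder's inequality gives (Berger, 1997)
$$\|v\|_2/\sqrt3\le\mathbb E_g|\langle g,v\rangle|\le\|v\|_2.\tag{1}$$
Fix $h$ and define
$$v(s)=\frac{\Gamma_h^{-1/2}x_h(s)}{\sqrt k},\qquad e(s)=\frac{\Gamma_h^{-1/2}\big(x_h(s)-q_h(s)_B\big)}{\sqrt k}\,\mathbf 1\{x_h(s)\ne0\}.$$
Since $z_g(s)=\operatorname{sign}\langle g,v(s)\rangle$ vanishes when $x_h(s)=0$,
$$\frac{\langle g,\Gamma_h^{-1/2}(f_g)_B\rangle}{\sqrt k}=\mathbb E_\pi\big[z_g(s_h)\langle g,v(s_h)-e(s_h)\rangle\big]\ge\mathbb E_\pi|\langle g,v(s_h)\rangle|-\mathbb E_\pi|\langle g,e(s_h)\rangle| .$$
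The left side is at most $\sqrt k\,w_h((f_g)_B)$. In a quiet call, this is at most $2\sqrt k\lambda$ by Step 1. Averaging over $g$ and using (1),
$$\mathbb E_\pi\|v(s_h)\|_2\le\sqrt3\,\mathbb E_\pi\|e(s_h)\|_2+2\sqrt{3k}\,\lambda .$$
As $\|v(s)\|_2=w_h(x_h(s))$ and $\Gamma_h\succeq I$, this proves (ii). ∎

## Appendix B. Proofs for Section 6

The two phases make at most $16RL+R\le17RL$ calls, so Theorem 4.2 applies. We also use a standard form of Freedman's inequality.

**Lemma B.1.** Let $Y_1,\dots,Y_n\in[0,b]$ be adapted, with conditional means $\bar Y_l$, and let $\theta\in(0,1]$. With probability at least $1-2e^{-L}$,
$$\Big|\sum_l(Y_l-\bar Y_l)\Big|\le\theta\sum_l\bar Y_l+\frac{bL}\theta .$$

*Proof.* We have $e^u\le1+u+u^2$ for $|u|\le1$, and the conditional variance of $Y_l$ is at most $b\bar Y_l$. So both processes $\exp\big(\pm\frac\theta b\sum(Y_l-\bar Y_l)-\frac{\theta^2}b\sum\bar Y_l\big)$ are supermartingales. Apply Markov's inequality. ∎

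### B.1 Proof of Proposition 6.1

A superscript $t$ denotes values after step 1 of round $t$. Let $q_h^t(s)=(P_hV^t_{h+1})(s,\cdot)\in\mathcal W_h$. The quantities $V_h^t(s)$, $\beta_h^t(s)$ and $q_h^t(s)(a)$ lie in $[0,1]$ and are nonincreasing in $t$.

If $(h,s)$ is not new, let $\bar q_h^t(s)\in\mathcal W_h$ be the average of $q_h^\tau(s)$ over the $N$ rounds $\tau$ of its last complete batch. Then $\bar q_h^t(s)\ge q_h^t(s)$ entrywise. Define the *staleness*
$$D_h^t(s)=\operatorname{avg}\big((\bar q_h^t(s)-q_h^t(s))_B\big)\in[0,1],$$
with $D_h^t(s)=0$ for new pairs. We drop the indices $t,h,s$ when they are clear.

**Step 1: Accuracy of the batches.** Fix a batch and an index $j$. A record $(i,V^\tau_{h+1}(s'))$ contributes $k\mathbf 1\{i=j\}V^\tau_{h+1}(s')\in[0,k]$ to $Nx_j$, with conditional mean $q^\tau_h(s)(a_j)$. Apply Lemma B.1 with $\theta=\gamma/\nu$, noting that $kL/(\theta N)\le\gamma\eta/\nu$. With probability at least $1-\delta/12$, every complete batch satisfies
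$$\nu\|x-\bar q_B\|_k\le\gamma(\|\bar q\|_\infty+\eta).\tag{2}$$

**Step 2: Optimism.** Corollary 5.1 and (2) give
$$\|\bar q\|_\infty\le\max_a\hat q(x)(a)+3\nu w(x)+\gamma(\|\bar q\|_\infty+\eta),$$
that is, $\Phi\ge\|\bar q\|_\infty\ge0$. Now $V_h^t(s)$ is the minimum of $1$ and of past values of $\beta+\Phi$. By monotonicity in $t$,
$$V_h^t(s)\ge\min\{1,\ \beta_h^t(s)+\|q_h^t(s)\|_\infty\}.\tag{3}$$
Backward induction on $h$ yields $V_h^t\ge U_h$ for all $t$.

**Step 3: A round with a quiet call.** Define
$$\Psi_t=\sum_h\mathbb E_{\pi^t}\big[\beta_h^t(s_h)+\mathbf 1\{(h,s_h)\text{ is new}\}+26\nu^2D_h^t(s_h)\big].$$
We claim that if round $t$ contains a quiet call, then
$$\mathbb E[V_1^t(s_1)]\le2\Psi_t+50\eta.\tag{4}$$

Suppose that $(h,s)$ is not new. Lemma 4.1, applied to $\bar q-q\ge0$, gives $\|\bar q-q\|_\infty\le\nu\|(\bar q-q)_B\|_k\le\nu^2D$. By (3), $\|\bar q\|_\infty\le V_h(s)+\nu^2D$. Combining these bounds with (2),
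$$\nu\|x-q_B\|_k\le\Delta_h(s):=\gamma(V_h(s)+\eta)+2\nu^2D .$$
We have $V_h(s)\le\beta+\Phi$. Corollary 5.1, applied to $q$ at the action $\pi_h(s)$, thus gives
$$(1-\gamma)V_h(s)\le\beta+\mathbf 1\{\text{new}\}+(P_hV_{h+1})(s,\pi_h(s))+\Delta_h(s)+6\nu w(x)+\gamma\eta .$$
This inequality also holds for new pairs, because of the indicator.

New pairs have $x=0$, so Theorem 4.2(ii) gives $6\nu\,\mathbb E_\pi[w(x)]\le12\,\mathbb E_\pi[\Delta_h]+24\eta/H$. Taking expectations and writing $v_h=\mathbb E_\pi[V_h(s_h)]$, we get
$$(1-14\gamma)v_h\le v_{h+1}+\mathbb E_\pi\big[\beta+\mathbf 1\{\text{new}\}+26\nu^2D\big]+25\eta/H .$$
Since $(1-14\gamma)^{-H}=(1-\frac1{2H})^{-H}\le2$, this recursion proves (4).

**Step 4: $\Psi_t$ is small on average.** Let $(h,s)$ be the pair reached in step 3 of round $t$. Set $Y_t=\beta_h^t(s)$ on tails, and $Y_t=\mathbf 1\{\text{new}\}+26\nu^2D_h^t(s)$ on heads. Then $Y_t\in[0,26\nu^2]$ has conditional mean $\Psi_t/(2H)$. By Lemma B.1 with $\theta=1/2$, with probability at least $1-\delta/12$,
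$$\sum_t\Psi_t\lesssim H\sum_tY_t+H\nu^2L .$$

*Heads.* Fix $(h,s)$. At most $N$ records are made while it is new. The function $\phi(t)=\operatorname{avg}(q_h^t(s)_B)$ is nonincreasing and takes values in $[0,1]$. Let $t_j$ be the round of the first record of batch $j$, with $t_j=T$ if there is none. A record of batch $j+1$ has $D\le\phi(t_j)-\phi(t_{j+2})$. The staleness of all records thus sums to at most $2N$. Over all pairs, heads contribute $\lesssim SH\nu^2N$.

*Tails.* A reserve of size $n$ has bonus at most $26\nu\sqrt{2LRk/(n+1)}$, and tails increases $n$ by one. Summing over $n$ and using the Cauchy–Schwarz inequality over pairs, tails contribute $\lesssim\nu\sqrt{LRk\cdot SHT}$.

Since $N\lesssim k\nu^2H^2L/\eta$ and $R\le H\nu^2L$,
$$\frac1T\sum_t\Psi_t\lesssim\frac{S\nu^4kH^4L}{\eta T}+\sqrt{\frac{S\nu^4kH^4L^2}{T}}\lesssim\eta .$$

**Step 5: Conclusion.** By Step 4, at least $T/2$ rounds have $\Psi_t\le C_1\eta$, for a universal $C_1$. Whether a round qualifies is determined before the random choice in its step 2. By Chernoff bounds, with probability at least $1-\delta/12$, at least $R$ of the first $\lceil T/2\rceil$ qualifying rounds are selected for a call, and fewer than $16RL$ rounds are selected overall. By Theorem 4.2(i), one of these $R$ calls is quiet. Step 2 and (4) then give $\mathbb E[U_1(s_1)]\lesssim\eta$. ∎

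### B.2 Proof of Theorem 6.2

**Step 1: Concentration.** Consider pass $j$ and step $h$, and let $q_h(s)=(r_h/H+P_h\widehat V_{h+1})(s,\cdot)\in\mathcal W_h$. Condition on everything the algorithm has read so far. This fixes $\widehat V_{h+1}$ and the reserve sizes. The outcomes in fold $j$ at step $h$ have influenced nothing, so they are still independent draws from the MDP. By Hoeffding's inequality, with probability at least $1-\delta/4$, every pass satisfies
$$\|x_h(s)-q_h(s)_B\|_k\le\zeta_h(s)\qquad\text{whenever }\beta_h(s)<1.\tag{5}$$
We work on this event and that of Proposition 6.1. Fewer than $R$ calls are not quiet, so the algorithm returns in a pass with a quiet call. Fix that pass.

**Step 2: Optimism.** The entries of $q_h(s)$ lie in $[0,\frac{H-h+1}H]$. By (5) and Corollary 5.1, $\widehat V_h(s)\ge\max_aq_h(s)(a)$ for all $s$. Backward induction gives $\widehat V_h\ge V_h^\star/H$.

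**Step 3: Value of the returned policy.** Let $E_h=\widehat V_h-V_h^{\hat\pi}/H\in[0,1]$. If $\beta_h(s)<1$, Corollary 5.1 and (5) give
$$\widehat V_h(s)-q_h(s)(\hat\pi_h(s))\le2\nu\zeta_h(s)+6\nu w_h(x_h(s))\le\beta_h(s)+6\nu w_h(x'_h(s)).$$
Hence, for all states,
$$E_h(s)\le\min\{1,\ \beta_h(s)+(P_hE_{h+1})(s,\hat\pi_h(s))\}+6\nu w_h(x'_h(s)).$$
Comparing with the recursion for $U_h$, we obtain
$$\mathbb E[E_1(s_1)]\le\mathbb E[U_1(s_1)]+6\nu\sum_h\mathbb E_{\hat\pi}[w_h(x'_h(s_h))].$$

Where $x'_h(s)\ne0$, the error in (5) is at most $w_h(x'_h(s))/4$. Theorem 4.2(ii) therefore gives $\mathbb E_{\hat\pi}[w_h(x'_h(s_h))]\le8\sqrt k\lambda$. Thus $\mathbb E[E_1(s_1)]\le\mathbb E[U_1(s_1)]+48\eta\lesssim\eta$. By Step 2, the suboptimality of $\hat\pi$ is $\lesssim H\eta=c_0\varepsilon$, which is at most $\varepsilon$ for small $c_0$.

**Step 4: Cost.** The number of episodes is at most
$$T+17RL\cdot HA\Big\lceil\frac{mL}{\lambda^2}\Big\rceil=\widetilde O\Big(\frac{\mu^3d^3H^6S+\mu^2d^4H^6A}{\varepsilon^2}\Big).$$
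The computations are averages, ridge regressions and maximizations over $[A]$ or $\mathcal G$. ∎

## Appendix C. Proof of Theorem 7.1

Here $o(1)$ refers to $H\to\infty$, uniformly in $n\ge2^{4H^2}$.

### C.1 The family

There are $n$ *ordinary*, $n$ *dead* and $n$ *spare* states. One dead state is the *sink*. The actions form three classes $\mathcal A_1,\mathcal A_2,\mathcal A_3$ of size $n$. Let $\Lambda_h=2^{3Hh}$. A member of the family is drawn by choosing, independently:

- a uniform ordinary state $s^\star$ and a uniform action $a^\star\in\mathcal A_1$;
- for $3\le h\le H$, a length $K_h$ uniform on $\{\Lambda_h+1,\dots,2\Lambda_h\}$, and a list of $K_h$ independent uniform ordinary states.

Let $G_2=\{s^\star\}$, and let $G_h$ be the set of states in list $h$. At step $h\ge2$, the spare states and those of $G_h$ are *good*. The other ordinary states are *plain*. Rewards are deterministic.

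*At step 1,* the episode starts in a fixed ordinary state. From any state, the $i$-th action of each class leads to the $i$-th ordinary state. Ordinary, dead and spare states pay $\frac14$ on $\mathcal A_1$, $\mathcal A_2$ and $\mathcal A_3$ respectively, and $0$ elsewhere.

*At steps $2\le h<H$,* dead states pay $0$ and lead to the sink. At plain and good states:

- classes $\mathcal A_2$ and $\mathcal A_3$ lead to the sink, and pay $\frac14$ and $0$ respectively;
- class $\mathcal A_1$ pays $0$ and leads to the sink with probability $\frac12$. Otherwise, a plain state moves to a uniform ordinary state, and a good state moves to a uniform item of list $h+1$;
- as the only exception, playing $a^\star$ at a good state always leads to a uniform item of list $h+1$.

*At step $H$,* all actions lead to the sink. The rewards on the three classes are $(\frac14,\frac14,\frac14)$ for dead states, $(\frac14,\frac12,\frac14)$ for plain states and $(1,\frac12,\frac14)$ for good states.

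### C.2 Regularity and part (i)

At each step there are three types of states, each of size $\Theta(n)$, and states of one type behave identically. The MDP thus has latent states with $d=3$.

Since $|G_h|=o(n)$, backward induction shows that $V_h^\star$ equals $\frac14$, $\frac12$ and $1$ on dead, plain and good states, for $h\ge2$. The optimal value of an episode is $\frac54$. For $2\le h<H$, the rows of $Q_h^\star$ are constant on each class, except at $a^\star$. Their values are
$$\text{dead: }\big(\tfrac14,\tfrac14,\tfrac14\big),\qquad\text{plain: }\big(\tfrac38+o(1),\tfrac12,\tfrac14\big),\qquad\text{good: }\big(\tfrac58,\tfrac12,\tfrac14\big).$$

Let $\|V-V^\star_{h+1}\|_\infty\le c$, and average $r_h+P_hV$ over each (type, class) block. For $h\ge2$, the resulting $3\times3$ matrix is entrywise within $c+o(1)$ of a fixed invertible matrix. For $h=1$, it equals $\frac14I+v\mathbf 1\mathbf 1^\top$ with $v\ge0$. For small $c$, the matrix $r_h+P_hV$ therefore has rank $3$ and third singular value $\Omega(n)$. Its entries are $O(1)$, so its condition number is $O(1)$ and its singular vectors have entries $O(1/\sqrt n)$. The family is regular.

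With a generative model, rewards identify the good states at step $H$. Suppose that $G_{h+1}$ is known. An action of $\mathcal A_1$ leads into it with probability at least $\frac12$ from a good state and $o(1)$ from a plain one. So $O(\log n)$ samples per state identify $G_h$. Finally, $O(\log n)$ samples per action at a spare state identify $a^\star$. A union bound proves (i).

### C.3 Part (ii)

Let $\ell=\lfloor\sqrt H\rfloor$ and $M=2^\ell$. Consider an algorithm that uses $Mn$ episodes. We show that it succeeds with probability $o(1)$ on a random member of the family.

**Step 1: Two auxiliary models.** In the *blind* model, $a^\star$ behaves like the other actions of $\mathcal A_1$. The *null* model is the blind model with $s^\star$ made plain at step 2.

In these models, a *path* is the sequence of states visited from step 3 on when actions of $\mathcal A_1$ are played. It is *alive* until it enters the sink. If it is alive at step $H$, it also records the type of its last state. Its law depends on the state at step 2 only through that state's type. An episode can be simulated from a path, by cutting the path when the learner plays outside $\mathcal A_1$.

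Given the lists, draw in advance $Mn$ independent paths from a plain state and $HM$ *extra* paths from $s^\star$. These suffice to simulate the algorithm until it selects $s^\star$ for the $(HM+1)$-th time. Steps 2 and 3 show that this collection of paths, averaged over the lists, has nearly the same law in the two models.

**Step 2: Marked paths.** Work in the null model. Call the extra paths *marked* at step 2. For $h\ge3$, let $J_h$ be the set of ordinary states reached at step $h$ by the paths marked at step $h-1$. A path is marked at step $h$ if its state lies in $J_h\setminus G_h$. At step $h$, let $X_h$ count the marked paths, $Z_h$ the paths at good states, and $N_h$ the paths alive.

A marked path is at a plain state. If it survives, its next state is uniform and independent of the moves of all other paths. Hence
$$\mathbb E[X_h\mid\text{steps up to }h-1]\le\frac{X_{h-1}}2\Big(1+\frac{N_{h-1}}{2n}\Big).$$
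By a Chernoff bound, the event $\mathcal E=\{N_h\le2Mn\,2^{2-h}\text{ for all }h\}$ has probability $1-o(1)$. Stopping the process at the first violation gives
$$\mathbb E[X_h\mathbf 1_{\mathcal E}]\le HM\,2^{2-h}\prod_{j\ge0}(1+M2^{-j})\le eHM\,2^{2-h+(\ell+1)(\ell+2)/2}\le2^{H/2+O(\sqrt H)-h}.$$

A plain path enters $G_h$ with probability at most $2\Lambda_h/n$, and there are at most $2Mn$ paths. So $\mathbb EZ_h\le\mathbb EZ_{h-1}+4M\Lambda_h$, and $\mathbb EZ_h\le8M\Lambda_h$. By Markov's inequality, with probability $1-o(1)$,
$$X_H=0,\qquad X_h\le2^H,\qquad Z_h\le2^H\Lambda_h\qquad\text{for all }h.\tag{6}$$

**Step 3: Coupling.** We couple the two models step by step, so that their paths visit the same states and the good ordinary states of the blind model are $G_h\cup J_h$. Here $G_h$ and $J_h$ are those of the null model.

Suppose that this holds up to step $h-1$, and use the same survival coins. Let $u$ marked paths and $u_0$ paths that are good in the null model survive. In the blind model, these $u+u_0$ paths pick independent uniform positions in a fresh list of length $K_h$. We may assume $u<\Lambda_h$, since the bound below is otherwise trivial. We make two changes.

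1. Given $K_h$, condition on no marked path sharing its position with another path. This costs at most $u(u+u_0)/\Lambda_h$ in total variation. The marked paths now move to independent uniform states. The other $u_0$ paths pick uniformly from an independent list of length $K_h-u$.
2. Replace the length $K_h-u$ by $K_h$. This costs at most $u/\Lambda_h$.

The result is exactly the transition of the null model, with the destinations $J_h$ of the marked paths added to the good set. So the coupling fails at step $h$ with probability at most $u(u+u_0+1)/\Lambda_h$. When the bounds of (6) hold at step $h-1$, this is at most $3\cdot2^{-H}$.

With probability $1-o(1)$, the coupling therefore succeeds at all steps and (6) holds. As $X_H=0$, the recorded types agree too, and the two collections of paths are identical. In the blind model, they contain at most $\sum_h(X_h+Z_h)\le2H\,2^H\Lambda_H=o(n)$ visits to good states.

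**Step 4: The hidden action is not found.** In the null model, the run is independent of $s^\star$. The algorithm thus selects $s^\star$ at most $M$ times in expectation, and more than $HM$ times with probability at most $1/H$. This event is determined by $s^\star$, the pre-drawn paths and the algorithm's randomness. By Step 3, it also has probability $o(1)$ in the blind model.

With probability $1-o(1)$, the blind run therefore visits good states $o(n)$ times. The action $a^\star$ is uniform on $\mathcal A_1$, and independent of this run and of the good sets. So the blind run plays $a^\star$ at a good state with probability $o(1)$. Until that happens, the blind and true runs can be taken to coincide. Their outputs thus agree with probability $1-o(1)$.

**Step 5: The output is poor.** An episode earns at most $\frac34$ unless it is alive at step $H$, and at most $\frac54$ in any case. A $\frac14$-optimal policy must therefore be alive at step $H$ with probability at least $\frac12$.

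The output of the blind run is independent of $a^\star$. Executed in the blind model, it plays $a^\star$ with probability at most $H/n$ and is alive at step $H$ with probability at most $2^{2-H}$. Its expected survival probability in the true MDP is thus at most $H/n+2^{2-H}$. By Markov's inequality, it is $\frac14$-optimal with probability $o(1)$. By Step 4, the same holds for the output of the true run. ∎
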